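# A Short Proof of the Regret Bound for Greedy Multi-Objective Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ann and Oh (2026) showed that a nearly greedy algorithm for multi-objective linear bandits has $\tilde O(\sqrt T)$ effective Pareto regret when every objective has good arms. Their proof establishes linear growth of the smallest eigenvalue of the Gram matrix and imports three concentration theorems. We give a short, self-contained proof that needs no eigenvalue growth. Good arms force estimation error to appear as prediction error, and the total squared prediction error is bounded by a telescoping sum. The argument also improves the dependence on the exploration constant from $1/\lambda_{\rm inc}$ to $1/\sqrt{\lambda_{\rm inc}}$. Finally, we identify two conditions that the original proof uses tacitly, and show that the printed bound can fail without either one.

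## 1 Introduction

In a multi-objective linear bandit, each pull returns a reward for every objective. An arm chosen to exploit one objective therefore supplies data for all the others. Ann and Oh (2026) turned this observation into a regret bound for their algorithm MOGRO-RW, which explores for $O(\log T)$ rounds and is greedy afterwards.

Their proof bounds the conditional second moment of the chosen arm from below. A matrix Chernoff inequality converts this into linear growth of the Gram matrix. A vector martingale inequality then gives an error rate for each round. A separate self-normalized inequality keeps the estimates in the region where the first step is valid. Regret, however, depends only on the sum of the errors. This suggests a question:

> *Can the errors be summed without bounding them one round at a time?*

They can. If $\mathbb E[xx^\top]\succeq cI$, then an error vector $u$ satisfies $\|u\|^2\le \mathbb E(x^\top u)^2/c$. The right side is a squared prediction error, and for least squares these errors total $O(\sigma^2d\log T)$ however the arms are chosen. Cauchy–Schwarz then gives regret $O(\sigma\sqrt{dT\log T/c})$.

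### 1.1 Contributions

- **A shorter proof.** All the statistical work is done by one quadratic form (Lemma 2). The eigenvalue growth lemma, the per-round rate, the matrix Chernoff inequality and the vector martingale inequality are not needed. The one remaining tail bound is proved by a Gaussian integral. Appendix A contains the whole argument.
- **A stronger bound.** Theorem 1 keeps the original algorithm, threshold and assumptions. Under the two conditions that the original proof uses, it implies the printed bound with its constants (Corollary 1) and improves the leading term by a factor of order at least $\sqrt d$.
- **A correction.** Neither condition can be deleted from the printed bound (Proposition 1). Theorem 1 remains valid when they fail.

### 1.2 Related work

**Multi-objective bandits.** Pareto regret is due to Drugan and Nowé (2013), and effective Pareto regret to Park et al. (2025). The algorithm, the goodness condition and the theorem studied here are those of Ann and Oh (2026), whose proof is the only earlier one we know. Lemma 1 is their one-round lemma, reproved with a correction for overlapping events.

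**Free exploration.** Growth of the smallest eigenvalue is the usual route to guarantees for greedy linear bandits (Kannan et al., 2018; Bastani et al., 2021). Xu et al. (2024) show that diversity among tasks can make myopic exploration efficient in reinforcement learning.

**Online least squares.** Both parts of Lemma 2 are classical. The recursion goes back to Lai and Wei (1982), and has counterparts in online regression (Vovk, 2001; Azoury and Warmuth, 2001). The Gaussian integral is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Foster and Rakhlin (2020) bound bandit regret by regression error for an algorithm with designed exploration. Our contribution is to see that good arms permit such a reduction for MOGRO-RW.

## 2 Problem settings

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S^{M-1}$ for the set of probability vectors in $\mathbb R^M$. The relation $A\succeq A'$ means that $A-A'$ is positive semidefinite.

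### 2.2 Multi-objective linear bandits

There are known arms $x_1,\dots,x_K\in\mathbb R^d$, unknown parameters $\theta_1^*,\dots,\theta_M^*\in\mathbb R^d$, and a horizon $T\ge2$. In round $t$ the learner pulls $x(t)=x_{a(t)}$ and observes
$$y_m(t)=x(t)^\top\theta_m^*+\eta_m(t),\qquad m\in[M].$$
Let $\mathcal H_{t-1}$ be generated by the actions and rewards before round $t$, and let $\mathcal F_{t-1}$ also include $a(t)$. The noise satisfies $\mathbb E[e^{s\eta_m(t)}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$ for all real $s$, where $\sigma>0$. In particular, it has conditional mean zero and conditional variance at most $\sigma^2$.

#### 2.2.1 Effective Pareto regret

Let $\mu_i=(x_i^\top\theta_m^*)_{m\in[M]}$. One vector dominates another if it is at least as large in every coordinate and larger in some coordinate. The gap $\Delta_i$ is the infimum of the $\epsilon\ge0$ for which no convex combination of $\mu_1,\dots,\mu_K$ dominates $\mu_i+\epsilon\mathbf 1$. The effective Pareto regret is
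$$\mathbf{EPR}(T)=\sum_{t=1}^T\mathbb E\,\Delta_{a(t)}.$$
For $w\in\mathbb S^{M-1}$, put $\theta_w^*=\sum_m w_m\theta_m^*$. Then
$$\Delta_i\le\max_j\,(x_j-x_i)^\top\theta_w^*.\tag{1}$$
Indeed, for any larger $\epsilon$, the $w$-average of $\mu_i+\epsilon\mathbf 1$ exceeds that of every convex combination, which rules out domination.

## 3 The algorithm

Let $V_t=\sum_{s\le t}x(s)x(s)^\top$. MOGRO-RW takes a threshold $B>0$, a set $S$ of arms spanning $\mathbb R^d$, and a distribution $\mathcal W$ on $\mathbb S^{M-1}$.

**Initial exploration.** While $\lambda_{\min}(V_{t-1})<B$, cycle through $S$. Let $T_0\ge1$ be the deterministic number of pulls needed to reach the threshold.

**Greedy selection.** For $t>T_0$, compute $\hat\theta_m(t)=V_{t-1}^{-1}\sum_{s<t}x(s)y_m(s)$ for each $m$. Draw $w(t)\sim\mathcal W$ independently of $\mathcal H_{t-1}$, and pull an arm maximizing $x_i^\top\tilde\theta(t)$, where
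$$\tilde\theta(t)=\sum_m w_m(t)\hat\theta_m(t).$$
Ties may be broken arbitrarily.

Throughout, we use the threshold of Ann and Oh, with $\alpha$ as in Assumption 3 below:
$$B=\min\Big\{\frac{2\sigma}{\alpha}\sqrt{2dT\log(dT^2)},\ \frac{16\sigma^2}{\alpha^2}L\Big\},\qquad L=\frac d2\log\Big(1+\frac{2T}d\Big)+\log T.\tag{2}$$

## 4 Analysis

We work under the three assumptions of Ann and Oh.

**Assumption 1 (Boundedness).** $\|x_i\|\le1$ and $\|\theta_m^*\|=1$ for all $i$ and $m$.

**Assumption 2 (Spanning).** $\lambda:=\lambda_{\min}\big(\frac1M\sum_m\theta_m^*\theta_m^{*\top}\big)>0$.

**Assumption 3 (Goodness).** There are $\gamma\in[1-\lambda^2/18,\,1]$ and $\alpha\in(0,1)$ such that, whenever $\|\beta-\theta_m^*\|\le\alpha$ for some $m$, some arm satisfies $x_i^\top\beta\ge\gamma\|\beta\|$.

Define
$$\rho=\sqrt{2+2\alpha\sqrt{1-\gamma^2}-2\gamma\sqrt{1-\alpha^2}},\qquad E_m=\{w\in\mathbb S^{M-1}:\|\theta_w^*-\theta_m^*\|<\alpha/2\},$$
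$$\phi=\min_m\mathcal W(E_m),\qquad \lambda_{\rm inc}=(\lambda-2\rho)\,\phi M.$$
Ann and Oh cap $\alpha$ at the value where $\rho=\lambda/3$. We need only $\lambda_{\rm inc}>0$, without which their theorem has no content. Their theorem asserts that
$$\mathbf{EPR}(T)\le\frac{16\sigma}{\lambda_{\rm inc}}\sqrt{2dT\log(dT)}+4T_0+6M+\frac{20d}{\lambda_{\rm inc}}.\tag{3}$$

**Two tacit conditions.** Put
$$\kappa=\max_{w}\#\{m:w\in E_m\},\qquad b=\min\{1,\lambda_{\min}(V_{T_0})\}.$$
The original proof of (3) treats both numbers as $1$.

- It adds conditional expectations over $E_1,\dots,E_M$ as though these events were disjoint. This is the condition $\kappa=1$, which holds when the objectives are pairwise at least $\alpha$ apart.
- It applies Lemma 8 of Li et al. (2017) from the end of the initial phase, and that lemma requires smallest eigenvalue at least $1$. This is the condition $b=1$. It holds whenever $B\ge1$, for example if $\sigma\ge\alpha/4$, or for all large $T$ on any fixed instance.

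We keep both numbers in the analysis, so Theorem 1 needs no further hypothesis.

### 4.1 Effective Pareto regret bound of MOGRO-RW

For $t>T_0$, let $G_t\in\mathcal H_{t-1}$ be the event that $\|\hat\theta_m(t)-\theta_m^*\|\le\alpha/2$ for every $m$. On this event the greedy arm covers every direction.

**Lemma 1 (Coverage in one round).** *Under Assumptions 1–3, on $G_t$,*
$$\mathbb E[x(t)x(t)^\top\mid\mathcal H_{t-1}]\succeq\frac{\lambda_{\rm inc}}{\kappa}I.$$

The proof is in Appendix A.1. Applying this inequality directly to the error vector gives the main result.

**Theorem 1 (Effective Pareto regret).** *Under Assumptions 1–3, MOGRO-RW with threshold (2) satisfies*
$$\mathbf{EPR}(T)\le4\sigma\sqrt{\frac{2\kappa\,dT}{b\,\lambda_{\rm inc}}\log\Big(1+\frac T{bd}\Big)}+4T_0+2Mb^{-d/2}.$$

The proof is in Appendix A.2.

**Discussion of Theorem 1.** For $\kappa=b=1$ the bound is
$$4\sigma\sqrt{\frac{2dT\log(1+T/d)}{\lambda_{\rm inc}}}+4T_0+2M.$$
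In this case $\lambda_{\rm inc}\le1/d$, so the square root saves a factor of order at least $\sqrt d$ over (3). The term $20d/\lambda_{\rm inc}$, which paid for failure of matrix concentration, disappears.

**Corollary 1 (The bound of Ann and Oh).** *In the setting of Theorem 1, inequality (3) holds if $\kappa=b=1$. More generally, it holds if $b=1$ and $\kappa\lambda_{\rm inc}\le8$.*

The proof is in Appendix A.3. No argument can give (3) with no condition on $\kappa$ and $b$.

**Proposition 1 (Neither condition can be deleted).** *Under Assumptions 1–3 and $\rho\le\lambda/3$, inequality (3) fails*

1. *for an instance with $b=1$ and large $\kappa$;*
2. *for an instance with $\kappa=1$ and small $b$, under a history-dependent rule for breaking ties.*

The examples are in Appendix B and play no part in the proof of Theorem 1. We do not claim that Corollary 1 gives the exact range in which (3) holds.

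## 5 Conclusion

The regret guarantee for MOGRO-RW follows from two facts: greedy choices for different objectives cover all directions, and least squares has logarithmic total prediction error. Combining them directly shortens the proof and strengthens the bound.

## Appendix A. Analysis of MOGRO-RW

### A.1 Proof of Lemma 1

Suppose that $G_t$ holds and $w(t)\in E_m$. Then $\|\tilde\theta(t)-\theta_m^*\|\le\alpha<1$. Split vectors into components along $\tilde\theta(t)$ and orthogonal to it.

The orthogonal component of $\theta_m^*$ has norm at most $\alpha$. Its parallel component is positive, hence at least $\sqrt{1-\alpha^2}$. By goodness and the greedy rule, the parallel component of $x(t)$ is at least $\gamma$, so its orthogonal component has norm at most $\sqrt{1-\gamma^2}$. Therefore
$$\|x(t)-\theta_m^*\|^2\le2-2\big(\gamma\sqrt{1-\alpha^2}-\alpha\sqrt{1-\gamma^2}\big)=\rho^2.$$
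For a unit vector $u$, it follows that
$$(u^\top x(t))^2\ge c_m:=\max\{(u^\top\theta_m^*)^2-2\rho,\ 0\}.$$
At most $\kappa$ of the sets $E_m$ contain $w(t)$, so on $G_t$ we have $\kappa(u^\top x(t))^2\ge\sum_m c_m\mathbf 1\{w(t)\in E_m\}$. Averaging over $w(t)$ gives
$$\kappa\,\mathbb E[(u^\top x(t))^2\mid\mathcal H_{t-1}]\ge\phi\sum_mc_m\ge\phi M(\lambda-2\rho)=\lambda_{\rm inc}.\qquad\blacksquare$$

### A.2 Proof of the effective Pareto regret bound

#### A.2.1 Technical lemma for Theorem 1

Fix an objective $m$, write $\eta_t=\eta_m(t)$, and define
$$A_t=bI+V_t,\qquad Z_t=\sum_{s\le t}\eta_sx(s),\qquad u_t=A_t^{-1}Z_t,\qquad Q_t=Z_t^\top A_t^{-1}Z_t.$$
The regularizer $bI$ appears only in the analysis. Since $\operatorname{tr}V_t\le T$ for $t\le T$, the AM–GM inequality gives
$$\log\det(A_t/b)\le\Gamma:=d\log\Big(1+\frac T{bd}\Big).$$

**Lemma 2 (Least-squares potential).** *For any rule that selects arms of norm at most one,*
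$$\text{(i)}\quad\mathbb E\,e^{Q_t/(2\sigma^2)}\le e^{\Gamma/2}\ \text{ for }t\le T,\qquad\qquad\text{(ii)}\quad\sum_{t=1}^T\mathbb E\big(x(t)^\top u_{t-1}\big)^2\le\frac{2\sigma^2\Gamma}b.$$

*Proof.* (i) For fixed $v\in\mathbb R^d$, applying the sub-Gaussian condition round by round gives
$$\mathbb E\exp\Big(\frac{v^\top Z_t-\frac12v^\top V_tv}{\sigma^2}\Big)\le1.$$
Average over $v\sim N(0,\sigma^2I/b)$ and complete the square. The result is $\mathbb E\big[e^{Q_t/(2\sigma^2)}\det(A_t/b)^{-1/2}\big]\le1$, which implies (i).

(ii) Put $p_t=x(t)^\top u_{t-1}$ and $g_t=x(t)^\top A_{t-1}^{-1}x(t)$. Both are $\mathcal F_{t-1}$-measurable. By the Sherman–Morrison formula,
$$Q_t-Q_{t-1}=2p_t\eta_t+g_t\eta_t^2-\frac{(p_t+g_t\eta_t)^2}{1+g_t}=\frac{2p_t\eta_t+g_t\eta_t^2-p_t^2}{1+g_t}.$$
All terms are integrable because $A_t\succeq bI$. Take expectations and sum, using $Q_0=0\le Q_T$:
$$\mathbb E\sum_{t=1}^T\frac{p_t^2}{1+g_t}\le\sigma^2\,\mathbb E\sum_{t=1}^T\frac{g_t}{1+g_t}\le\sigma^2\,\mathbb E\sum_{t=1}^T\log(1+g_t)\le\sigma^2\Gamma.$$
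The last sum telescopes because $1+g_t=\det A_t/\det A_{t-1}$. Finally, $1+g_t\le1+1/b\le2/b$. $\blacksquare$

#### A.2.2 Proof of Theorem 1

Every gap is at most $2$ by (1). We may therefore assume $T>2T_0$, and in particular $T\ge3$. The initial phase costs at most $2T_0$.

**The threshold.** We have $T>2T_0\ge2\operatorname{tr}V_{T_0}\ge2dB$. If $B$ equals the first term in (2), then
$$B=\frac{8\sigma^2dT\log(dT^2)}{\alpha^2B}\ge\frac{16\sigma^2}{\alpha^2}d^2\log(dT^2)\ge\frac{16\sigma^2}{\alpha^2}L,$$
because $L\le(d+1)\log T$ for $T\ge3$. So in either case $B=16\sigma^2L/\alpha^2$.

Fix $m$ and $t>T_0$, and let $e=\hat\theta_m(t)-\theta_m^*=V_{t-1}^{-1}Z_{t-1}$. Since $V_{t-1}\succeq bI$ and $V_{t-1}\succeq BI$,
$$\|e\|=\|(I+bV_{t-1}^{-1})u_{t-1}\|\le2\|u_{t-1}\|,\qquad B\|e\|^2\le Z_{t-1}^\top V_{t-1}^{-1}Z_{t-1}\le2Q_{t-1}.\tag{4}$$

**Rounds where $G_t$ fails.** By (4), Lemma 2(i) and Markov's inequality,
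$$\mathbb P(\|e\|>\alpha/2)\le\mathbb P(Q_{t-1}>2\sigma^2L)\le e^{\Gamma/2-L}\le\frac{b^{-d/2}}T.$$
Summing over $m$ and $t$, these rounds cost at most $2Mb^{-d/2}$ in expectation.

**Rounds where $G_t$ holds.** Both $G_t$ and $u_{t-1}$ are $\mathcal H_{t-1}$-measurable. Hence (4), Lemma 1 and Lemma 2(ii) give, for each $m$,
$$\sum_{t=T_0+1}^T\mathbb E\big[\mathbf 1_{G_t}\|\hat\theta_m(t)-\theta_m^*\|^2\big]\le\frac{4\kappa}{\lambda_{\rm inc}}\sum_{t=1}^T\mathbb E\big(x(t)^\top u_{t-1}\big)^2\le\frac{8\kappa\sigma^2\Gamma}{b\,\lambda_{\rm inc}}.\tag{5}$$
By (1) and the greedy rule,
$$\Delta_{a(t)}\le\max_j\,(x_j-x(t))^\top\big(\theta_{w(t)}^*-\tilde\theta(t)\big)\le2\sum_mw_m(t)\,\|\hat\theta_m(t)-\theta_m^*\|.$$
The vector $w(t)$ is independent of $\mathcal H_{t-1}$, and its mean is a fixed probability vector. So Cauchy–Schwarz and (5) yield
$$\sum_{t=T_0+1}^T\mathbb E[\mathbf 1_{G_t}\Delta_{a(t)}]\le2\max_m\sum_{t=T_0+1}^T\mathbb E\big[\mathbf 1_{G_t}\|\hat\theta_m(t)-\theta_m^*\|\big]\le4\sigma\sqrt{\frac{2\kappa T\Gamma}{b\,\lambda_{\rm inc}}}.$$
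Adding the three contributions proves the theorem. $\blacksquare$

### A.3 Proof of Corollary 1

Let $b=1$. Since $\log(1+T/d)\le2\log(dT)$, the leading term in Theorem 1 is at most
$$\sqrt{2\kappa\lambda_{\rm inc}}\cdot\frac{4\sigma}{\lambda_{\rm inc}}\sqrt{2dT\log(dT)}.$$
This gives (3) when $\kappa\lambda_{\rm inc}\le8$. If $\kappa=1$, the sets $E_m$ are disjoint, so $\phi M\le1$. Taking the trace in Assumption 2 gives $\lambda\le1/d$, and hence $\kappa\lambda_{\rm inc}\le1/d$. $\blacksquare$

## Appendix B. Proof of Proposition 1

### B.1 Overlapping objectives

Let $T$ be large, and set
$$d=2,\qquad\sigma=0.1,\qquad h=\alpha=0.01,\qquad\gamma=0.99,\qquad\epsilon=\sigma/\sqrt T,\qquad M=2\lceil T^{1/4}\rceil.$$
The arms are $x_\pm=(\sqrt{1-h^2},\pm h)$ and $x_0=(0,1)$, with $S=\{x_+,x_0\}$. Half of the objectives, the *first group*, equal $(\sqrt{1-\epsilon^2},\epsilon)$. The others equal $(0,1)$. Let $\mathcal W$ be uniform on the vertices of the simplex. When $x_0$ is pulled, each objective in the first group receives independent uniform noise $\pm\sigma$. All other noise is zero.

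**The assumptions hold.** We have $\lambda=(1-\epsilon)/2$, $\gamma\ge1-\lambda^2/18$ and $\rho<0.16<\lambda/3$. Every vector within $\alpha$ of an objective makes an angle at most $2\arcsin(0.01)$ with $x_+$ or $x_0$, which gives goodness. Moreover, $\phi=1/2$, $\lambda_{\rm inc}\ge M/13$, $b=1$ and $T_0=O(\log T)$. The right side of (3) is therefore $O(T^{1/4}\sqrt{\log T})$.

**The regret is $\Omega(\sqrt T)$.** The second group is estimated exactly and always selects $x_0$. Fix $m$ in the first group and $t>T_0$. Let $N$ be the number of earlier pulls of $x_0$, and $\zeta$ the sum of the noises of objective $m$ in those pulls. With $V=V_{t-1}$, the error $e=\hat\theta_m(t)-\theta_m^*$ solves $Ve=(0,\zeta)^\top$.

From $Ne_2^2\le e^\top Ve=e_2\zeta$ we get $|e_2|\le\sigma$. The first equation and $|V_{12}|\le V_{11}$ then give $|e_1|\le\sigma$. So $x_\pm$ have estimated reward above $0.8$, while $x_0$ has estimated reward below $0.2$. The first group thus never selects $x_0$. Consequently $N$ is determined by the weights, and given the weights, $\zeta/\sigma$ is a sum of $N$ independent signs.

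For $t>T/2$, we have $N\ge T/8$ with probability at least $1/2$. By the central limit theorem, $\mathbb P(\zeta<-\sigma\sqrt T)\ge c$ for an absolute constant $c>0$. On this event, since $(V^{-1})_{22}\ge1/T$, the second coordinate of $\hat\theta_m(t)$ is
$$\epsilon+\zeta(V^{-1})_{22}<0,$$
and objective $m$ selects $x_-$. Thus $x_-$ is pulled with probability at least $c/2$ in each such round.

The arm $x_+$ exceeds $x_-$ by at least $2h\epsilon$ in every objective. Hence $\mathbf{EPR}(T)\ge ch\sigma\sqrt T/2$, which contradicts (3) for large $T$. $\blacksquare$

### B.2 A very small initial Gram matrix

This example uses the inconsistency of least squares under adaptive designs with widely separated scales (Lai and Wei, 1982). Chen et al. (2026) prove a related impossibility result for scale-invariant self-normalized bounds.

**The instance.** Take $d=M=3$ and
$$\theta_{1,2}^*=(1,\pm1,0)/\sqrt2,\qquad\theta_3^*=(-3/5,0,4/5).$$
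Put $\gamma=1-\lambda^2/36$, fix $p$ with $\gamma<\sqrt2p<1$, and include the arms $(p,\pm p,0)$ and $\theta_3^*$. For a small absolute constant $\alpha$, these arms give goodness, with $\rho\le\lambda/3$ and $\kappa=1$.

Fix a large integer $n$, let $T=n^4$, and then take $\sigma$ sufficiently small. Below, $o(1)$ refers to $\sigma\to0$ with $n$ fixed. We have $B=16\sigma^2L/\alpha^2=\Theta(\sigma^2\log n)$. Add the exploration arms
$$S=\{z=(-1,0,0),\ (0,\sqrt B/n,0),\ (0,0,\sqrt B/n)\},$$
so that $T_0=3n^2$ and $V_{T_0}=\operatorname{diag}(n^2,B,B)$. Let $\mathcal W$ put mass $1/(3n)$ on each vertex and the remaining mass on $w^\circ=(\frac12,\frac12,0)$. Then $\lambda_{\rm inc}=\Theta(1/n)$, and the right side of (3) is $O(n^2)$.

The only noise is $\eta_3(T_0+k)=\sigma\xi_k$ for $k\in[n]$, where the $\xi_k$ are independent uniform signs. Define
$$c_k=4^k\sqrt\sigma,\qquad\tau_k=-\frac{\sqrt\sigma}4\sum_{j\le k}4^{-j}\xi_j,$$
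$$q_k=(p,\,c_k,\,-c_k\tau_{k-1}),\qquad v_\pm=(p,\,\pm p,\,\mp p\tau_n).$$
Include the arms $q_k$ and $v_\pm$ for every possible sign sequence. Their norms are at most one for small $\sigma$.

Objectives 1 and 2 are estimated exactly, so ties may be broken as follows. In round $T_0+k$ with $k\le n$, choose $q_k$ if the weight is $w^\circ$. This uses only past signs. In later rounds, choose $v_+$ or $v_-$ unless the weight is the third vertex.

**The regret is $\Omega(n^3)$.** Condition on the first $n+1$ weights being $w^\circ$, which has probability at least $1/4$. We show by induction that the third vertex always selects $z$ afterwards.

Let $\ell=(0,\tau_n,1)$. Then $z$ and $v_\pm$ are orthogonal to $\ell$, while
$$q_k^\top\ell=c_k(\tau_n-\tau_{k-1})=-\sigma r_k\xi_k\qquad\text{with }r_k\in[1/6,1/3].$$
In a round after $T_0+n+1$, write the error of objective 3 as $e=s\ell+f$ with $f_3=0$. The fitted errors are an orthogonal projection of the noise vector, so $e^\top Ve\le n\sigma^2$. The initial pulls and the pull in round $T_0+n+1$ therefore give
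$$s^2\le n\sigma^2/B,\qquad|f_1|\le\sigma/\sqrt n,\qquad|f_2|\le3\sigma\sqrt n.$$
In particular, $s$ stays bounded as $\sigma\to0$, and $|q_k^\top f|\le\sigma/4$.

By the induction hypothesis, all arms pulled after round $T_0+n$ are orthogonal to $\ell$. The normal equation in direction $\ell$ is thus
$$s\Big(B(1+\tau_n^2)+\sigma^2\sum_kr_k^2\Big)=-\sigma\sum_kr_k(\sigma-\xi_kq_k^\top f)-B\tau_nf_2.$$
Put $R=\sum_kr_k\ge n/6$. For large $n$ we have $B\le\sigma^2R/12$. The coefficient of $s$ is then at most $\sigma^2R/2$, and the right side is at most $-2\sigma^2R/3$. Hence $s\le-4/3$.

For objective 3, the estimated reward of $z$ is $3/5+o(1)$. That of the arm $\theta_3^*$ is $1+4s/5+o(1)<0$. Every other arm has $x^\top\theta_3^*\le o(1)$ and $x^\top\ell=o(1)$, so its estimated reward is at most $o(1)$. Thus $z$ is selected, completing the induction.

The arm $\theta_3^*$ exceeds $z$ by more than $1/4$ in every objective. Therefore
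$$\mathbf{EPR}(T)\ge\frac14\cdot\frac{T-T_0-n-1}{3n}\cdot\frac14=\Omega(n^3),$$
which contradicts (3) for large $n$. $\blacksquare$
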